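# Optimal Exponents for Candidate Control in Greedy Participatory Budgeting Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the known algorithms for candidate control in participatory budgeting can be improved. The task is to delete or add at most $r$ of $m$ projects, which have $c$ distinct costs written in binary, so that a given project wins or loses. Schierreich and Sornat showed that, under GreedyAV and GreedyCost, the deletion problems are W[1]-hard for $r$ and fixed-parameter tractable for $r+c$.

Under GreedyAV, we show that all four control problems are W[P]-complete for $r$. Up to factors $f(r)\cdot|\mathcal I|^{O(1)}$ and arbitrarily small changes of the exponent, the best running times for deletion are $m^{\sigma r}$ and $c^{2\sigma r}$. Here $\sigma\le 1$ is the optimal exponent of satisfiability for general Boolean circuits. Hence a deterministic algorithm with dependence $m^{(1-\epsilon)r}$ or $c^{(2-\epsilon)r}$ would prove $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$, even if it only approximates the optimum within $m^{1-\delta}$. GreedyCost behaves differently when every project has a supporter. Then dependence $c^{r/2}$ is achievable, and the optimal exponent of constructive control equals that of $k$-SUM per summand.

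## 1 Introduction

Election *control* asks whether the outcome of a vote can be changed by modifying, for example, the set of candidates [2]. In *participatory budgeting* (PB), the candidates are projects with costs, and the winners must fit within a budget. Two simple rules, GreedyAV and GreedyCost [14], scan the projects in a fixed order and fund each one that is still affordable. The first sorts by the number of approvals, and the second by approvals per unit of cost.

Faliszewski *et al.* [5] proposed using control to explain PB outcomes: a losing project is strong if deleting a few rivals makes it win. They proved that the underlying problems are NP-hard. Schierreich and Sornat [13] then studied the parameters $r$, the number of controlled projects, and $c$, the number of distinct costs. Exhaustive search takes roughly $m^r$ steps on $m$ projects, and they showed that deletion is W[1]-hard for $r$. They also gave an algorithm with a search tree of size $r^{O(c^2)}$. It distributes the deletions over about $c^2$ pairs of a cost and a phase of the scan, which for fixed $r$ amounts to about $c^{2r}$ possibilities.

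W[1]-hardness leaves room for large improvements. Meet in the middle halves the exponent of many problems about sums of numbers. One might also expect $c^r$ possibilities to suffice, since a deleted project has only $c$ possible costs. We show that both improvements are possible for GreedyCost when every project has a supporter. For GreedyAV, either of them would be a breakthrough in circuit complexity.

### 1.1 Our Contribution

We determine the infimum of the numbers $a$ for which control can be solved deterministically in time $f(r)\cdot m^{ar}\cdot|\mathcal I|^{O(1)}$, and likewise with $c$ in place of $m$. Table 1 expresses the answers through the exponent $\sigma\le1$ of circuit satisfiability and the exponent $\kappa\le 1/2$ of $k$-SUM per summand. The values of these two constants are unknown, but the equalities in the table are unconditional.

| Rule | Operation | Goal | Base $m$ | Base $c$ |
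|---|---|---|---|---|
| GreedyAV | deleting | either | $\sigma$ | $2\sigma$ |
| GreedyAV | adding | either | $\sigma$ | $\sigma$ |
| GreedyCost, all projects supported | either | constructive | $\kappa$ | $\kappa$ |

*Table 1. Optimal exponents (Theorems 2 and 3). The upper bounds in the last row also hold for the destructive goal.*

The lower bounds for GreedyAV combine two constructions. In the first, $r$ deletions can produce $(c/2r)^{2r}$ different remaining budgets, because the position of a deleted project carries as much information as its cost. In the second, the rule evaluates an arbitrary circuit on the remaining budget. Together they also give W[P]-completeness (Theorem 1), and they apply to $m^{1-\delta}$-approximation (Theorem 4). These results hold for elections without ties. They also hold for a single voter if the tie-breaking order is part of the input.

For GreedyCost with all projects supported, we prove that a scan can spend only $2^{O(r^2)}c^r|\mathcal I|^{O(1)}$ different amounts, over all budgets and all control actions of size at most $r$. This leads to a reduction to $k$-SUM, and to an algorithm with running time $2^{O(r^2)}c^{r/2}|\mathcal I|^{O(1)}$ (Corollary 2). If $\sigma=1$, the two rules thus differ by a factor of at least four in the exponent of $c$ for deletion.

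### 1.2 Related Work

The closest works are [5] and [13]. The former includes polynomial-time algorithms for costs written in unary, so large numbers are unavoidable in our reductions. Performance measures based on bribery were studied by Boehmer *et al.* [3], and parameterized candidate control in single-winner elections by Chen *et al.* [4].

We use several earlier ideas.

- Lemma 2 stores wire values in the digits of one integer. This idea comes from the P-completeness proofs of Karloff and Ruzzo [9] for iterated mod and superincreasing knapsack. Our version must also withstand deletions.
- Splitting the inputs of a satisfiability instance into $r$ blocks is standard [1, 12].
- Lemma 4 reformulates the idea from [13] of deleting the leftmost projects of each cost in each phase.
- The lower bound in Theorem 3 uses the guard-projects of [5]. The upper bound uses meet in the middle [8] and the known replacement of an inequality by a few equations [11, 15].

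The Exponential Time Hypothesis and its strong form were refuted in 2026 (see [7]), and we use neither. The hypothesis that CNF formulas of unbounded width need time $2^{(1-o(1))N}$ remains open [10], and it implies $\sigma=1$.

## 2 Preliminaries

For integers $i\le j$, we write $[i,j]=\{i,\dots,j\}$ and $[j]=[1,j]$. All algorithms are deterministic, and $|\mathcal I|$ is the length of the input, with numbers in binary.

*Participatory Budgeting.* An election consists of $m$ projects with positive integer costs, $n$ voters with approval ballots, and a budget $B$. The costs take $c$ distinct values. The *score* of a project is the number of voters approving it, and a project with positive score is *supported*. GreedyAV orders the projects by non-increasing score, and GreedyCost by non-increasing ratio of score to cost. Ties follow an order given in the input.

The *run* on a list $L$ of projects with budget $\beta$ scans $L$ from left to right. It *funds* a project, and pays for it, if the remaining budget covers its cost. Otherwise it *rejects* the project. We denote the final remaining budget by $\operatorname{left}(L,\beta)$. Each rule returns the projects funded by the run on its order with budget $B$.

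**Observation 1.** *If the run on $L$ with budget $\beta$ funds exactly the set $F$, then so does the run with any budget in $[\operatorname{cost}(F),\beta]$.*

Indeed, by induction along the list, each project of $F$ remains affordable, and each other project meets a budget no larger than before.

*Control Problems.* We are given an election, a project $p$, and an integer $r\le m$. In CCDC (DCDC), we ask whether deleting at most $r$ projects other than $p$ makes $p$ funded (not funded). In CCAC and DCAC, some projects other than $p$ are *spoilers*, which are absent unless added, and we may add at most $r$ of them. Spoilers count towards $m$ and $c$.

An *action* is a set $X$ of deleted or added projects, and a *solution* is an action that achieves the goal. We write $L_X$ for the list obtained by applying $X$ to $L$. Actions do not change the relative order of projects. So if $L$ lists the projects preceding $p$, then $p$ is funded exactly when $\operatorname{left}(L_X,B)\ge\operatorname{cost}(p)$.

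*Parameterized Complexity.* A problem with parameter $k$ is in W[P] if it can be solved in fixed-parameter time with $f(k)\log|\mathcal I|$ nondeterministic bits, for a computable $f$. Deciding whether a circuit accepts an input with exactly $k$ ones is W[P]-complete [1, 6].

*Exponents.* For a control problem and $z\in\{m,c\}$, let $\alpha_z$ be the infimum of all $a\ge0$ such that the problem can be solved in time $f(r)\,z^{ar}|\mathcal I|^{d}$, for some computable $f$ and constant $d$.

Let $\sigma$ be the infimum of all $a\ge 0$ such that satisfiability of circuits with $N$ inputs and size $S\ge N$ can be decided in time $2^{aN}S^{O(1)}$. Clearly $\sigma\le1$. Williams [16] proved that if satisfiability of polynomial-size circuits can be decided in time $2^N/N^{\omega(1)}$, then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$. In particular, $\sigma<1$ implies this separation.

In $k$-SUM, we are given $k$ sets of at most $T$ integers from $[0,2^w-1]$ and a target $\tau$. We ask whether $\tau$ is a sum of one element from each set. Let $e_k$ be the infimum of all $e\ge1$ for which this can be decided in time $T^e w^{O(1)}$, and let $\kappa=\inf_{k\ge2}e_k/k$. Sorting gives $e_2=1$, so $\kappa\le1/2$.

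## 3 Parameterized Complexity

We begin with a list in which $r$ deletions can write any number with $2r$ base-$K$ digits into the remaining budget. It uses only $2rK$ costs.

**Lemma 1.** *For all $r\ge1$ and $K\ge2$, there are a list $L$ and a budget $A\le(4K^4)^r$ with the following properties. The list has $r(K^2+K)$ projects and at most $2rK$ distinct costs. Every integer in $[0,K^{2r}-1]$ equals $\operatorname{left}(L_X,A)$ for some set $X$ of $r$ deleted projects.*

*Proof.* Let $Z=K^{2r}$, $u_g=K^{2(g-1)}$, and $A_{r+1}=0$. For $g=r,\dots,1$ and $i,j\in[0,K-1]$, define

$$t_g=A_{g+1}+Z,\qquad s_{g,i}=t_g+iu_g,\qquad R_g=\sum_{i=0}^{K-1}s_{g,i},$$

$$A_g=KR_g+t_g,\qquad h_{g,j}=A_g-(j+1)R_g+Z-jKu_g .$$

The list consists of blocks $1,\dots,r$, and each block consists of rows $0,\dots,K-1$. Row $j$ of block $g$ contains *selection-projects* of costs $s_{g,0},\dots,s_{g,K-1}$, followed by a *guard-project* of cost $h_{g,j}$. Since $jKu_g<Z$, every cost in block $g$ is at least $t_g$.

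We set $A=A_1$. From $s_{g,i}\le2t_g$ we get $A_g+Z\le4K^2t_g$. As $t_r=Z$, this gives $A\le(4K^2)^rZ=(4K^4)^r$.

Suppose that the run enters block $g$ with budget $A_g+e$, where $0\le e<u_g$. Delete the selection-project of cost $s_{g,i}$ from row $j$.

In each row $j'<j$, all selection-projects are funded, because $A_g\ge KR_g$. The guard-project of that row then meets the budget $A_g+e-(j'+1)R_g$. It is rejected, because $e+j'Ku_g<Z$.

In row $j$, the remaining selection-projects are funded, and the guard-project meets the budget

$$A_g+e-(j+1)R_g+s_{g,i}=h_{g,j}+A_{g+1}+e',\qquad\text{where } e'=e+(i+jK)u_g .$$

So the guard-project is funded, and $A_{g+1}+e'$ remains. We have $e'<u_{g+1}\le Z$. Thus the remaining budget is below $t_g$, and the rest of the block is rejected.

Starting from $e=0$, the deletion in block $g$ therefore sets the $g$-th base-$K^2$ digit of the final budget to any value we choose. □

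> **Example 1.** For $r=1$ and $K=2$, the costs are $(4,5,17,4,5,6)$ and the budget is $22$. Deleting the first, second, fourth, or fifth project leaves $0$, $1$, $2$, or $3$, respectively. The four deleted projects have only two distinct costs.

Next, we make the run evaluate a circuit on its budget. We identify an integer with its binary representation.

**Lemma 2.** *Let $D$ be a circuit with $\ell$ inputs and $s\ge1$ two-input NAND gates, and let $U=8^{s+1}$. In polynomial time, one can compute $\rho_0\in[0,U-1]$ and a sequence of $\ell+3s$ positive costs of $O(\ell+s)$ bits with the following property. If $L$ is obtained by replacing each entry of the sequence with any positive number of consecutive copies, then*

$$\operatorname{left}(L,\,xU+\rho_0)=D(x)\qquad\text{for all }x\in[0,2^\ell-1].$$

*Proof.* Let $g_1,\dots,g_s$ be the gates in topological order, with $g_s$ as the output. Put $W_t=8^{s+1-t}$ for $t\in[0,s+1]$, so that $W_0=U$ and $W_{s+1}=1$. Put $\rho_0=\sum_{t=1}^sW_t$.

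A wire entering $g_t$ has weight $W_t$, and a single output wire leaving $g_s$ has weight $1$. Let $\operatorname{out}(v)$ be the total weight of the wires leaving an input or gate $v$. The sequence contains

- the cost $2^bU-\operatorname{out}(x_b)$ for each input bit $b=\ell-1,\dots,0$, and then
- the three costs $3W_t$, $\;2W_t-\operatorname{out}(g_t)$, $\;W_t-\operatorname{out}(g_t)$ for each $t=1,\dots,s$.

We prove the following invariant. After the projects of some inputs and gates have been processed, the budget is the sum of

- $2^bU$ for each unprocessed true input $x_b$,
- $W_t$ for each unprocessed gate $g_t$, and
- the weights of all wires from processed true nodes to unprocessed gates or to the output.

This holds initially, and at the end it says that the budget is $D(x)$. Each gate has two incoming wires, so we can bound lower-order terms by

$$3\sum_{t'>t}W_{t'}<W_t/2\qquad\text{for all }t\in[0,s].\tag{1}$$

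In particular, all costs are positive.

Before input $x_b$, the budget is $(x\bmod2^{b+1})U+\rho$, where $\rho+\operatorname{out}(x_b)<U/2$ by (1). The cost for $x_b$ exceeds $(2^b-\frac12)U$. If $x_b=0$, the budget is below this value, and all copies are rejected. If $x_b=1$, the first copy is funded. This leaves $(x\bmod2^b)U+\rho+\operatorname{out}(x_b)<(2^b-\frac12)U$, so the other copies are rejected. In both cases the invariant is preserved.

Before gate $g_t$, the budget is $dW_t+\rho$. Here $d-1\in[0,2]$ is the number of true wires entering $g_t$, and $\rho+\operatorname{out}(g_t)<W_t/2$ by (1). The three costs of the gate lie in the intervals $((d'-\frac12)W_t,\,d'W_t]$ for $d'=3,2,1$. Hence the projects with $d'>d$ are rejected, and the first copy with $d'=d$ is funded. This leaves $\rho$ if $d=3$, that is, if $g_t$ is false. Otherwise it leaves $\rho+\operatorname{out}(g_t)$. Both amounts are below $W_t/2$, so all further projects of this gate are rejected. The invariant is again preserved. □

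Joining the two lists gives the reduction behind all our lower bounds for GreedyAV.

**Lemma 3.** *Let $C$ be a circuit with $N\ge1$ inputs and size $S$. Let $M>r\ge1$ and $K=2^{\lceil N/(2r)\rceil}$. For each of the four control problems under GreedyAV, there is an instance with the following properties, where $\Lambda=O(S+r)$ does not depend on $M$.*

1. *If $C$ is satisfiable, there is a solution of size at most $r$. Otherwise, there is no solution of size less than $M$.*
2. *We have $m\le2rK^2+M\Lambda+1$, and all costs and the budget have $O(S+r)$ bits.*
3. *For the deletion problems, $c\le2rK+\Lambda+1$.*

*The instance can be chosen to have one voter, or to have $m$ voters and pairwise distinct scores. It can be constructed in time $|\mathcal I|\cdot(S+r)^{O(1)}$.*

*Proof.* We first choose a *selection list* and a budget $A$. For deletion, we take them from Lemma 1. For addition, we take $A=K^{2r}-1$ and one spoiler of cost $iK^{2(g-1)}$ for each $g\in[r]$ and $i\in[K^2-1]$. Adding the spoilers given by the nonzero base-$K^2$ digits of $A-x$ leaves exactly $x$. So in both cases, every $x\in[0,2^N-1]$ is left by some action of size at most $r$.

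Let $\ell$ be the bit length of $A$, so that $N\le\ell=O(N+r)$. Let $D$ be a NAND circuit with $\ell$ inputs and $s=O(S)$ gates. It computes $C(x\bmod2^N)$ if the goal is constructive, and the negation if the goal is destructive. Apply Lemma 2 to $D$, and put $\Lambda=\ell+3s$.

The budget is $B=AU+\rho_0$. The projects are, in this order:

- the selection list, with all costs multiplied by $U$;
- the sequence of Lemma 2, with $M$ copies of each entry, none of them a spoiler;
- the project $p$, of cost $1$.

With one voter who approves everything, we impose this order by tie-breaking. With $m$ voters, we give the $i$-th project score $m+1-i$. Items 2 and 3 and the time bound follow from the construction.

Consider an action of size less than $M$. Since $\rho_0<U$, the scaled selection list makes the same decisions as the unscaled one. It thus leaves $xU+\rho_0$, where $x\le A$ is the amount left by the unscaled list. At least one copy of each entry of the second part survives, so $p$ meets the budget $D(x)$. Hence the action is a solution if and only if $C(x\bmod2^N)=1$. This proves item 1. □

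**Theorem 1.** *Under GreedyAV, the problems CCDC, DCDC, CCAC, and DCAC are W[P]-complete when parameterized by $r$. Hardness holds for elections with pairwise distinct scores, and also for one voter with a given tie-breaking order.*

*Proof.* For membership, guess an action using $O(r\log m)$ bits and run the rule.

For hardness, let $C_0$ be a circuit with $\nu\ge2$ inputs, and let $k\in[\nu]$. Build a polynomial-size circuit $C$ with $N=k\lceil\log_2\nu\rceil$ inputs. It checks that its input encodes $k$ distinct elements of $[\nu]$, and that $C_0$ accepts their characteristic vector. Apply Lemma 3 with $r=k$ and $M=k+1$. Since $K^2\le8\nu$, the reduction takes polynomial time. □

## 4 Fine-Grained Complexity

We now compute the exponents, starting with GreedyAV. The next lemma shows that Lemma 1 is optimal up to a factor depending on $r$.

**Lemma 4.** *Fix a list $L$ with $c$ distinct costs and a budget $B$. There is a set of labels, of size $c(c+1)/2$ for deletion and $c$ for addition, with the following property. A polynomial-time decoder maps each multiset of at most $r$ labels to an action of size at most $r$. Every value $\operatorname{left}(L_X,B)$ with $|X|\le r$ is attained by a decoded action.*

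*Proof.* Fix an attainable value. Among the actions attaining it, choose $X$ of minimum size and, subject to that, with minimum sum of positions. Let $\beta_x$ be the remaining budget when the run on $L_X$ reaches the position of $x$.

*Deletion.* The *level* of a budget is the number of distinct costs that it covers. A project $x$ with $\operatorname{cost}(x)\le\beta_x$ is labeled by its cost and the level of $\beta_x$. There are $c(c+1)/2$ possible labels. Every $x\in X$ has a label, since otherwise it could be dropped from $X$.

Suppose that a funded project $y$ precedes some $x\in X$ with the same label, and let $\gamma$ be their common cost. Delete $y$ instead of $x$. By induction, every position $z$ after $y$, up to and including $x$, now meets the budget $\beta_z+\gamma$. This is because both $\beta_z$ and $\beta_z+\gamma$ lie in $[\beta_x,\beta_y]$, so they have the same level and the decisions between $y$ and $x$ do not change. Then $x$ is funded, and the two runs coincide from there on. This contradicts the choice of $X$.

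Hence $X$ consists of the first few projects of each label. The decoder simulates the run and deletes the current project whenever it is affordable and an unused copy of its label remains. Given the labels of $X$, it outputs $X$.

*Addition.* The label of a spoiler is its cost. By minimality, every $x\in X$ is funded. Suppose that a spoiler $y\notin X$ of the same cost $\gamma$ precedes $x$, and add $y$ instead of $x$. Then $y$ is funded, and the budgets between $y$ and $x$ drop by $\gamma$. Rejected projects stay rejected. Funded projects stay affordable, because $\beta_x\ge\gamma$. After $x$ the runs coincide, which is a contradiction. So the decoder adds the first spoilers of each cost. □

**Theorem 2.** *Under GreedyAV, all four control problems have $\alpha_m=\sigma$. The deletion problems have $\alpha_c=2\sigma$, and the addition problems have $\alpha_c=\sigma$. The same holds on each of the two classes of elections in Theorem 1.*

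*Proof.* *Upper bounds.* We describe an action by at most $r$ symbols from a set of size $Y$. Using the projects themselves gives $Y\le m$. By Lemma 4, we may instead take $Y\le c^2$ for deletion and $Y\le c$ for addition.

Allowing blanks, a description has $N=r\lceil\log_2(Y+1)\rceil$ bits, so $2^N\le(4Y)^r$. In polynomial time, we build a circuit that decodes a description, runs the rule, and tests the goal. For each $a>\sigma$, its satisfiability can be decided in time $4^{ar}Y^{ar}|\mathcal I|^{O(1)}$.

*Lower bounds.* Suppose that a control problem can be solved in time $f(r)z^{ar}|\mathcal I|^d$, where $d\ge1$. Fix a constant $r$. Given a circuit with $N$ inputs and size $S$, apply Lemma 3 with $M=r+1$. Then

$$K\le2\cdot2^{N/(2r)},\qquad c\le m\le K^2S^{O(1)},\qquad|\mathcal I|\le K^4S^{O(1)}.\tag{2}$$

So satisfiability is decided in time $2^{(a+2d/r)N}S^{O(1)}$. Thus $\sigma\le a+2d/r$ for every $r$, and $\sigma\le a$.

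For deletion we also have $c\le KS^{O(1)}$. If $z=c$, the time is therefore $2^{(a/2+2d/r)N}S^{O(1)}$, and $2\sigma\le a$. □

**Corollary 1.** *Let $0<\epsilon\le1$. Under GreedyAV, each of the following implies $\sigma<1$, and hence $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.*

1. *One of the four problems can be solved in time $f(r)\,m^{(1-\epsilon)r}|\mathcal I|^{O(1)}$.*
2. *One of the deletion problems can be solved in time $f(r)\,c^{(2-\epsilon)r}|\mathcal I|^{O(1)}$.*
3. *For some fixed $r\ge2$, one of the four problems can be solved in time $m^{r-\epsilon}w^{O(1)}$ on one-voter instances whose costs and budget have $w$ bits.*

*Proof.* The first two items follow from Theorem 2. For the third, use Lemma 3 with one voter and $M=r+1$. It gives $m\le2^{N/r}S^{O(1)}$ and $w=O(S)$, and the construction takes time $mS^{O(1)}$. Hence $\sigma\le1-\epsilon/r$. □

We now turn to GreedyCost. If all ballots are empty, this rule follows the tie-breaking order, so without any restriction it inherits the results above. From now on, we assume that all projects are supported. Their scores then lie in $[n]$, and so

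$$\operatorname{cost}(x)\le n\cdot\operatorname{cost}(y)\qquad\text{whenever }x\text{ precedes }y.$$

We call a list with this property *balanced*. In Lemma 1, each deletion makes the budget drop sharply. The next lemma shows that such drops are needed for the positions of deletions to matter, and a balanced list has little room for them.

**Lemma 5.** *Let $L$ be a balanced list with at most $m$ projects and $c$ distinct costs, and fix a budget $\beta$. For either operation, $\operatorname{left}(L_X,\beta)$ takes at most $2^{O(r^2)}c^r\,mn$ values as $X$ ranges over the actions of size at most $r$.*

*Proof.* For addition, Lemma 4 gives at most $(c+1)^r$ values. So consider deletion, with $r\ge1$. We split the run on $L_X$, called the *true run*, into stages and give each stage a short description.

A stage starts at some position with some remaining budget. The first stage starts at the beginning of $L$ with budget $\beta$. The *reference run* of a stage starts from the same position and budget, but deletes nothing. If it rejects a project $z$, the *deficit* $\operatorname{def}(z)>0$ is the amount by which its budget falls short of $\operatorname{cost}(z)$.

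The *surplus* at a position is the total cost of the earlier projects of the stage that belong to $X$ and are funded by the reference run. As long as the two runs agree on all projects outside $X$, the true budget equals the reference budget plus the surplus.

Therefore, the first project $z\notin X$ on which they disagree is rejected by the reference run and funded by the true run. We call $z$ the *trigger*, and the next stage starts right after it. If there is no trigger, the stage is the last one. Its final budget is then determined by its start and its final surplus. A trigger requires a positive surplus, so at most $r$ stages have one.

Consider a stage with trigger $z$. Let $x_1,\dots,x_h$ be the projects that contribute to the surplus at $z$, in list order. Let $s_i=\operatorname{cost}(\{x_1,\dots,x_i\})$, with $s_0=0$. Let $j$ be the least index with $s_j\ge\operatorname{def}(z)$. The *pivot* $x_l$ is a most expensive project among $x_j,\dots,x_h$. It has two properties.

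(a) The next stage starts with budget $s_h-\operatorname{def}(z)<s_h-s_{j-1}\le r\cdot\operatorname{cost}(x_l)$.

(b) Consider the projects after $x_l$ that the reference run rejects with deficit at most $s_l$. The trigger is one of the first $r$ of them. Indeed, $\operatorname{def}(z)\le s_j\le s_l$. Moreover, each such project before $z$ is affordable in the true run but is not the trigger, so it belongs to $X\setminus\{x_l\}$.

Define the *index* of the pivot as its rank among the projects of the same cost that the reference run funds. Given the start of a stage, the start of the next stage is determined by five numbers: the cost of the pivot, its index, $s_l$, $s_h$, and the rank of $z$ in (b).

We now count the descriptions. There are at most $(c+1)^r$ choices for the multiset of costs of $X$. Given this multiset, each pivot cost and each rank in (b) has at most $r$ possible values. Each surplus has at most $2^r$ possible values. So there are $2^{O(r^2)}$ choices for the number $q$ of triggers and all data other than the indices.

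Fix such a choice that actually occurs, with $q\ge1$ and pivot costs $\pi_1,\dots,\pi_q$. The first index is at most $m$. For $i\ge2$, the reference run of stage $i$ starts with a budget below $r\pi_{i-1}$, by (a). So the $i$-th index is less than $r\pi_{i-1}/\pi_i$. The number of index sequences is thus at most

$$m\prod_{i=2}^q\frac{r\pi_{i-1}}{\pi_i}=m\,r^{q-1}\,\frac{\pi_1}{\pi_q}\le r^r\,mn,$$

where the last step uses that $L$ is balanced. Multiplying the three counts proves the lemma. □

To treat different parts of the list independently, we need to handle all starting budgets at once.

**Lemma 6.** *Let $L$ be a balanced list of projects from an instance $\mathcal I$, and let $b\ge0$. In time $2^{O(b^2)}c^b|\mathcal I|^{O(1)}$, one can compute a set $O$ of pairs from $[0,B]^2$ with the following property. For every $\beta\in[0,B]$ and every $a$, some action of size at most $b$ makes the run with budget $\beta$ spend exactly $a$ if and only if $a\le\beta\le h$ for some $(a,h)\in O$.*

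*Proof.* We first bound the number of amounts that can be spent. Suppose that the run on $L_X$ with budget $\beta$ funds a nonempty set $F$. Let $y$ be the last project of $F$, and let $a'=\operatorname{cost}(F\setminus\{y\})$. Since $L$ is balanced, $i=\lceil a'/\operatorname{cost}(y)\rceil$ is at most $mn$. Also,

$$a'\le i\cdot\operatorname{cost}(y)\le\operatorname{cost}(F)\le\beta .$$

By Observation 1, the run with budget $i\cdot\operatorname{cost}(y)$ on the part of $L_X$ before $y$ spends exactly $a'$. There are at most $m(mn+1)$ pairs $(y,i)$, and Lemma 5 applies to each of them. So only $2^{O(b^2)}c^b(mn)^{O(1)}$ amounts can be spent, over all budgets and all actions of size at most $b$. The same holds for each prefix of $L$.

We now scan $L$ while maintaining a set of triples $(j,a,h)$ with $j\le b$. A triple records that, on the current prefix, each budget in $[a,h]$ can be made to spend exactly $a$ by an action of size $j$. We start with $(0,0,B)$. For the next project, of cost $\gamma$, a pair $(a,h)$ produces

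- $(a,h)$, if the project is absent;
- $(a+\gamma,h)$, if it is present and funded, which requires $a+\gamma\le h$;
- $(a,\min\{h,a+\gamma-1\})$, if it is present and rejected.

We use only the options that the operation allows, and we increase $j$ when the project is deleted or added. By induction, the triples describe exactly the possible behaviors.

For equal $j$ and $a$, the intervals $[a,h]$ are nested. So after each step we sort the triples and keep only the largest $h$. The first paragraph bounds the number of triples kept. Finally, we let $O$ consist of the pairs $(a,h)$ of the last set of triples. □

**Theorem 3.** *Under GreedyCost, on elections in which all projects are supported, all four control problems have $\alpha_m\le\alpha_c\le\kappa$. For CCDC and CCAC, we have $\alpha_m=\alpha_c=\kappa$, even with two voters.*

*Proof.* *Upper bound.* Since $c\le m$, we have $\alpha_m\le\alpha_c$. Fix $k\ge2$ and an algorithm for $k$-SUM with running time $T^ew^{O(1)}$, where $e\ge1$. Write $r=b_1+\dots+b_k$ with $0\le b_g\le\lceil r/k\rceil$.

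For every action of size at most $r$, the list of projects preceding $p$ can be cut into $k$ consecutive, possibly empty, segments such that segment $g$ contains at most $b_g$ controlled projects. We try all of the at most $(m+1)^{k-1}$ cuts. For segment $g$ and limit $b_g$, Lemma 6 gives a set $O_g$ of size at most

$$T=2^{O(r^2)}c^{r/k}|\mathcal I|^{O(1)}.$$

A solution that respects the cut exists if and only if there are pairs $o_g=(a_g,h_g)\in O_g$ such that

$$a_g\le B-\sum_{i<g}a_i\le h_g\quad\text{for all }g\in[k],\qquad B-\sum_{i=1}^ka_i\ge\operatorname{cost}(p).$$

For the destructive goal, the last condition becomes $B-\sum_ia_i\le\operatorname{cost}(p)-1$.

Each of these $2k+1$ inequalities contains at most one term depending on $o_g$, and this term lies in $[-B,B]$. After adding $B$ for each $g$, the inequality takes the form $\sum_g\varphi_g(o_g)\le\theta$, with integers $\varphi_g(o_g)\in[0,2B]$. If $\theta<0$, we discard the cut. Otherwise, choose $w=O(|\mathcal I|)$ so that all these numbers are below $2^w$, and put

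$$\Delta_j=\lfloor\theta/2^j\rfloor-\sum_{g=1}^k\lfloor\varphi_g(o_g)/2^j\rfloor .$$

**Claim 1.** *The inequality holds if and only if $\Delta_0\in[0,k-1]$, or $\Delta_j\in[k,2k-1]$ for some $j\in[0,w-1]$.*

The inequality says that $\Delta_0\ge0$. If $\Delta_j\ge k$, then

$$\sum_g\varphi_g(o_g)<2^j\Big(k+\sum_g\lfloor\varphi_g(o_g)/2^j\rfloor\Big)\le\theta .$$

Conversely, suppose that $\Delta_0\ge k$. We have $\Delta_w=0$ and $\Delta_j\le2\Delta_{j+1}+1$. So the largest $j$ with $\Delta_j\ge k$ satisfies $j<w$ and $\Delta_j\le2k-1$. This proves the claim.

Each inequality is thus a disjunction of $k(w+1)$ equations of the form $\sum_g\lfloor\varphi_g(o_g)/2^j\rfloor=\theta'$, where $\theta'<2^w$. We try all ways of choosing, for each inequality, one equation with $\theta'\ge0$. We write the chosen equations as the digits of a single equation in base $k2^w$. No carries occur, so this gives an equivalent instance of $k$-SUM with sets of size at most $T$.

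As $k$ is fixed, we solve $|\mathcal I|^{O(1)}$ instances with $O(w)$-bit numbers. The total time is

$$2^{O(r^2)}c^{er/k}|\mathcal I|^{O(1)}.\tag{3}$$

Taking the infimum over $k$ and $e$ gives $\alpha_c\le\kappa$.

*Lower bound.* Take an instance of $k$-SUM. Put $Y=k2^w$, and assume without loss of generality that $0\le\tau<Y$. For each element $y$ of the $g$-th set, create a selection-project of cost $y+Y(k+1)^{g-1}$. Let

$$\tau^*=\tau+Y\sum_{g=1}^k(k+1)^{g-1},\qquad G=kY(k+1)^k .$$

Then $\tau^*\le G$, and any $k$ selection-projects cost at most $G$ in total. A set of at most $k$ selection-projects costs exactly $\tau^*$ if and only if it represents a solution of the $k$-SUM instance. To see this, compare the remainders modulo $Y$, and then the base-$(k+1)$ digits of the quotients.

Add $k+1$ guard-projects of cost $G+1$ and the project $p$ of cost $G$. One voter approves all projects, and a second voter approves all except $p$. GreedyCost then scans the selection-projects first, the guard-projects next, and $p$ last. Set $r=k$.

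For deletion, let $B$ be the total cost of all selection-projects plus $G-\tau^*$. For addition, make the selection-projects spoilers, and let $B=G+\tau^*$.

Let $\xi\le G$ be the total cost of the controlled selection-projects. If some selection-project is rejected, the budget is below $G$, and $p$ loses. Otherwise, the guard-projects are reached with budget $G+\xi-\tau^*$ for deletion, and $G+\tau^*-\xi$ for addition. Both amounts are at most $2G$.

At least one guard-project is present. If the budget exceeds $G$, a guard-project is funded and leaves less than $G$. So $p$ can win only if $\xi=\tau^*$. Conversely, if $\xi=\tau^*$, all present selection-projects are funded, exactly $G$ remains, and $p$ wins.

An algorithm with running time $f(r)m^{ar}|\mathcal I|^d$, where $d\ge1$, thus solves $k$-SUM in time $T^{ak+d}w^{O(1)}$ for every fixed $k$. Hence $\kappa\le a+d/k$ for every $k$, and $\kappa\le\alpha_m$. □

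Taking $k=2$ and $e=1$ in (3) gives a concrete algorithm.

**Corollary 2.** *Under GreedyCost, on elections in which all projects are supported, all four control problems can be solved in time $2^{O(r^2)}c^{r/2}|\mathcal I|^{O(1)}$.*

## 5 Approximation Algorithms

Schierreich and Sornat [13] proved that approximating the minimum number of deletions within $m^{1-\delta}$ is NP-hard. They suggested combining approximation with parameterization. For GreedyAV and the parameter $r$, this does not even lower the exponent.

The *$\delta$-gap version* of a control problem asks to distinguish instances with a solution of size at most $r$ from instances with no solution of size at most $rm^{1-\delta}$.

**Theorem 4.** *For every fixed $\delta\in(0,1)$, the $\delta$-gap versions of the four control problems under GreedyAV are W[P]-hard for $r$. They have the same exponents $\alpha_m$ and $\alpha_c$ as in Theorem 2.*

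*Proof.* Exact algorithms solve the gap versions, which gives the upper bounds. For the lower bounds, apply Lemma 3 with

$$M=2rK^2+\big(r(\Lambda+1)\big)^{\lceil1/\delta\rceil}.$$

Then $m\le M(\Lambda+1)$ and $M^\delta>r(\Lambda+1)$. It follows that

$$rm^{1-\delta}\le r(\Lambda+1)M^{1-\delta}<M,$$

so the instance has the required gap. Moreover, $m\le K^2(S+r)^{O(1)}$, and the bound on $c$ for deletion does not depend on $M$. The reduction in Theorem 1 therefore remains polynomial, and the estimates (2) remain valid. Both proofs apply unchanged. □

## 6 Conclusions

Under GreedyAV, improving the exponent of either $m^r$ or $c^{2r}$ for deletion is equivalent to improving the exponent of exhaustive search for general circuits. Under GreedyCost with all projects supported, constructive control has the exponent of $k$-SUM instead. The difference comes from how quickly costs can decrease along the order of the rule.

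Several questions remain. First, our exponents describe the regime in which $r$ is small compared with $c$, and they give no lower bound when $r$ is much larger than $c$. Second, we have not optimized the factor $2^{O(r^2)}$ in Corollary 2, and it would be useful to reduce it to $2^{O(r)}$. Finally, our lower bounds for GreedyAV use either many voters or a prescribed tie-breaking order. We leave open the exponents for a constant number of voters under cheaper-first tie-breaking.
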